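# Learning High-Dimensional Differential Graphs by Fused Likelihood When Neither Graph Is Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential graph of two Gaussian graphical models is the support of the difference of their precision matrices. Direct estimators of this graph, such as those based on the D-trace loss, are commonly motivated by the belief that the fused graphical lasso needs both precision matrices to be sparse. We show that it does not. Eliminating the shared part of the two models yields an explicit convex loss for the difference, which remains well defined when the dimension exceeds the sample size. We use this loss to establish support recovery and estimation bounds for multi-attribute data with dense precision matrices. For $p$ nodes and $s$ changed edges of bounded degree and constant strength, order $s+\ln p$ samples give exact recovery under an irrepresentability condition. The corresponding D-trace guarantee requires order $s^2\ln p$. Our bounds contain a bias term, which we show to be sharp. We also give a two-edge model in which the fused likelihood succeeds whenever the sample size $n\gg\ln p$, while the D-trace estimator needs arbitrarily many samples under every tuning.

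## I. Introduction

In a multi-attribute Gaussian graphical model, each of $p$ nodes carries a random vector in $\mathbb R^m$. Two nodes are conditionally independent given the others exactly when the corresponding $m\times m$ block of the precision matrix vanishes [3]. Given two such models, with precision matrices $\Omega_x^*$ and $\Omega_y^*$, the differential graph records the nonzero blocks of $\Delta^*=\Omega_y^*-\Omega_x^*$. It can be sparse even when both underlying graphs are complete.

One way to learn it is to minimize the D-trace loss
$$
\tfrac12\mathrm{tr}(\hat\Sigma_x\Delta\hat\Sigma_y\Delta^\top)-\mathrm{tr}\big(\Delta(\hat\Sigma_x-\hat\Sigma_y)\big) \tag{1}
$$
plus a group lasso penalty, where $\hat\Sigma_x,\hat\Sigma_y$ are the sample covariances. This is the approach of Tugnait [1]. Another is the fused graphical lasso [2], which fits both precision matrices by penalized likelihood. It is set aside in [1, Sec. I-A] because it fits twice as many parameters and is taken to need sparsity of each graph.

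This paper asks whether that is so. *Does the fused likelihood find the differential graph when the individual precision matrices are dense and cannot be estimated?* The answer is yes. The fitted difference can be accurate even while both fitted precision matrices diverge.

### A. Related Work

Direct estimation of $\Delta^*$ was developed in [4]–[6] for $m=1$, and in [1], [7] for general $m$. With model constants held fixed, the support recovery theorem of [1] needs at least order $s^2\ln p$ samples and edge strength of order $s\sqrt{\ln p/n}$. The Frobenius error bound there is of order $s^{3/2}\sqrt{\ln p/n}$, with cubic dependence on $m$. For $m=1$, Cai and Zhang [8] obtain the rate $\sqrt{s\ln p/n}$ when $n\gtrsim s\ln p$ and $\|\Delta^*\|_F$ is bounded. A minimax analysis under an $\ell_1$ bound on $\Delta^*$ is given in [9]. These results concern direct estimators.

The fused graphical lasso is generally described as a method for individually sparse graphs [1], [7], [10]. The high-dimensional analyses of joint likelihood estimators known to us make this assumption, for example [11], [12]. The closest precedent for our conclusion is an informal remark in [13, Sec. 2.3] that the fused nodewise regression of [14] can work without individual sparsity. We know of no such theorem for the fused graphical lasso.

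We use the primal-dual witness method [15], the cone argument of [16], the sorting argument of [17], and an inexact dual certificate in the spirit of [18]. Reducing a two-sample likelihood comparison to the changed nodes is also a known idea; see [19].

### B. Our Contributions

We derive a closed-form profile likelihood for the difference and show that it governs the fused estimator in every dimension (Theorem 1). We then represent its gradient as an average of resolvents, which isolates the cost of fitting the dense shared model. That cost depends on the nuclear norm of $\Delta^*$, and only logarithmically on $p$.

This gives support recovery (Theorem 2) and error bounds without irrepresentability (Theorem 3). Both improve on the dependence on $s$ in [1]. Finally, we show that the advantage over the D-trace estimator can be unbounded (Theorem 4) and that the nuclear norm term cannot be removed (Theorem 5).

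### C. Outline and Notation

Sec. II derives the loss and Sec. III describes its minimization. Sec. IV states the main guarantees and Sec. V analyzes two examples. Proofs are in the appendices.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. For an $mp\times mp$ matrix with $m\times m$ blocks $A^{(k\ell)}$, put
$$
|A|_1=\sum_{k,\ell}\|A^{(k\ell)}\|_F,\qquad |A|_\infty=\max_{k,\ell}\|A^{(k\ell)}\|_F .
$$
For a set $S$ of node pairs, $A_S$ is $A$ with the blocks outside $S$ set to zero. For a set $W$ of nodes, $J_W$ consists of the corresponding columns of $I_{mp}$, and $A[W]=J_W^\top AJ_W$. We write $J_k=J_{\{k\}}$. Scalar functions act on symmetric matrices through their eigenvalues. Except in (1), optimization is over symmetric matrices.

## II. Group Lasso Penalized Profile Likelihood

We observe two independent i.i.d. samples, of sizes $n_x$ and $n_y$, from $N(0,\Sigma_x^*)$ and $N(0,\Sigma_y^*)$ in $\mathbb R^{mp}$. Here $\Sigma_g^*=(\Omega_g^*)^{-1}$ for $g\in\{x,y\}$. Let $n=\min(n_x,n_y)$ and
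$$
\ell(\Omega_x,\Omega_y)=\sum_{g\in\{x,y\}}\big[\mathrm{tr}(\hat\Sigma_g\Omega_g)-\ln\det\Omega_g\big].
$$
For $\lambda,\mu>0$, the fused estimator is $\hat\Delta=\hat\Omega_y-\hat\Omega_x$, where $(\hat\Omega_x,\hat\Omega_y)$ is the unique positive definite minimizer of
$$
\ell(\Omega_x,\Omega_y)+\mu\big(|\Omega_x|_1+|\Omega_y|_1\big)+\lambda|\Omega_y-\Omega_x|_1 . \tag{2}
$$
For $m=1$ and $n_x=n_y$ this is the estimator of [2], except that [2] omits the diagonal from the $\mu$-penalty. Our proofs apply unchanged to a minimizer of that version.

Put
$$
\hat P=\tfrac12(\hat\Sigma_x+\hat\Sigma_y),\qquad \hat D=\tfrac12(\hat\Sigma_x-\hat\Sigma_y),
$$
and let $P,D$ be their expectations. Define
$$
\psi(t)=\sqrt{1+t^2}-1-\ln\frac{1+\sqrt{1+t^2}}2,\qquad h(t)=\psi'(t)=\frac{t}{1+\sqrt{1+t^2}} .
$$
For $Q\succeq0$ and symmetric $R$, consider the convex loss
$$
\mathcal L(\Delta;Q,R)=\mathrm{tr}\,\psi(Q^{1/2}\Delta Q^{1/2})-\langle R,\Delta\rangle . \tag{3}
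$$
Its gradient is $\Phi(Q,\Delta)-R$, where
$$
\Phi(Q,\Delta)=Q^{1/2}h(Q^{1/2}\Delta Q^{1/2})Q^{1/2}.
$$

**Theorem 1.** The following hold for any data and any $\lambda>0$.

(i) If $\hat P\succ0$, then
$$
\min_{\Omega_y-\Omega_x=\Delta}\ell(\Omega_x,\Omega_y)=\mathcal L(\Delta;\hat P,\hat D)+2\ln\det\hat P+2mp .
$$

(ii) For every $\mu>0$, whether or not $\hat P$ is singular, $\hat\Delta$ minimizes
$$
\mathcal L(\Delta;\tilde P,\tilde D)+\lambda|\Delta|_1 \tag{4}
$$
for some symmetric $\tilde P,\tilde D$ satisfying
$$
\tilde P\succeq0,\qquad |\tilde P-\hat P|_\infty\le\mu,\qquad |\tilde D-\hat D|_\infty\le\mu . \tag{5}
$$

(iii) As $\mu\downarrow0$, $\hat\Delta$ stays bounded, and each limit point minimizes (4) with $(\tilde P,\tilde D)=(\hat P,\hat D)$. If $\hat P$ is singular, both $\|\hat\Omega_x\|$ and $\|\hat\Omega_y\|$ tend to infinity. $\bullet$

For $\mu=0$ we therefore define $\hat\Delta$ as any minimizer of $\mathcal L(\Delta;\hat P,\hat D)+\lambda|\Delta|_1$. One exists for every $\lambda>0$. The likelihood is unbounded in high dimensions, but the responsible term $\ln\det\hat P$ does not involve $\Delta$.

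The penalized D-trace loss need not have a minimizer. If $\hat\Sigma_yz=0\ne\hat\Sigma_xz$ and $\lambda$ is small, it is unbounded below along the ray $\Delta=tzz^\top$.

## III. Optimization

For $\mu=0$, neither precision matrix has to be computed. By (15) below, $\Phi(\hat P,\cdot)$ is Lipschitz in Frobenius norm with constant $\|\hat P\|^2/2$. With $\eta=2/\|\hat P\|^2$, the proximal gradient iteration is
$$
A\leftarrow\Delta-\eta\big(\Phi(\hat P,\Delta)-\hat D\big),\qquad
\Delta^{(k\ell)}\leftarrow\Big(1-\frac{\eta\lambda}{\|A^{(k\ell)}\|_F}\Big)_+A^{(k\ell)} .
$$
Its objective values converge to the minimum [20].

Write $\hat P=X^\top X$, where $X$ contains the $n_x+n_y$ rescaled observations as rows. The polar decomposition of $X$ gives $\Phi(\hat P,\Delta)=X^\top h(X\Delta X^\top)X$. When $n_x+n_y\le mp$, an iteration thus costs $O((n_x+n_y)(mp)^2)$ operations, the same order as for the D-trace loss [1, Sec. III-C].

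## IV. Theoretical Analysis

Assume $p\ge2$, $\Delta^*\ne0$, and
$$
K^{-1}I\preceq\Sigma_x^*,\ \Sigma_y^*\preceq KI . \tag{6}
$$
No sparsity or row-sum bound is imposed on $\Omega_g^*$ or $\Sigma_g^*$. Fix $\tau>0$. The letters $c,C$ denote positive constants that depend only on $K,\tau$ and may change between occurrences.

Let $S=\{(k,\ell):\Delta^{*(k\ell)}\ne0\}$ and $s=|S|$. Let $U$ be the set of nodes occurring in $S$ and $u=|U|$, so that $u\le s\le u^2$. Let $\varrho\ge1$ be the spectral norm of the $p\times p$ indicator matrix of $S$. It is at most the maximum degree, and at most $\sqrt s$. Every $H$ supported on $S$ satisfies
$$
\|H\|\le\varrho\,|H|_\infty . \tag{7}
$$
With $\nu=\|\Delta^*\|_*\le Kmu$, define
$$
\lambda_0=\sqrt{\frac{m^2+\ln p}{n}}+\frac{\sqrt m\,(\nu+\ln p)}{n}+u\mu,\qquad
\delta_0=\sqrt{\frac{mu+\ln p}{n}}+u\mu . \tag{8}
$$

Let $\Gamma$ be the inverse of the positive definite map $X\mapsto\Omega_x^*X\Omega_x^*+\Omega_y^*X\Omega_y^*$. It is the population Hessian of (3) at $\Delta^*$. On the space $\mathbb S_S$ of symmetric matrices supported on $S$, put $\Gamma_S(H)=(\Gamma(H))_S$. Define
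$$
\kappa=\sup|\Gamma_S^{-1}(X)|_\infty,\qquad
\alpha=1-\sup\big|\big(\Gamma(\Gamma_S^{-1}(X))\big)_{S^c}\big|_\infty , \tag{9}
$$
with both suprema over $X\in\mathbb S_S$, $|X|_\infty\le1$. The *irrepresentability condition* is $\alpha>0$. It is the analogue, for this Hessian, of the conditions in [1], [15].

**Theorem 2.** Assume (6) and $\alpha>0$. Let $\mu\ge0$ and
$$
\lambda\ge C\lambda_0/\alpha,\qquad \sqrt m\,\varrho\kappa\,(\delta_0+\varrho\kappa\lambda)\le c\,\alpha . \tag{10}
$$
With probability at least $1-p^{-\tau}$, $\hat\Delta$ is unique and

(i) $\hat\Delta_{S^c}=0$;

(ii) $|\hat\Delta-\Delta^*|_\infty\le2\kappa\lambda$;

(iii) if $\min_{(k,\ell)\in S}\|\Delta^{*(k\ell)}\|_F>2\kappa\lambda$, the support of $\hat\Delta$ is exactly $S$. $\bullet$

The next result does not need irrepresentability.

**Theorem 3.** Assume (6) and $\lambda\ge C\lambda_0$. With probability at least $1-p^{-\tau}$, the following hold for every choice of $\hat\Delta$.

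(i) If $\mu\ge0$ and $\sqrt s\,\lambda\le c$, then $\|\hat\Delta-\Delta^*\|_F\le C\sqrt s\,\lambda$.

(ii) If $\mu=0$ and $\varrho(\lambda+\sqrt m\,\delta_0)\le c$, then $|\hat\Delta-\Delta^*|_1\le Cs\lambda$. $\bullet$

**Remark 1: Sample size.** Suppose $m,\varrho,\kappa,1/\alpha$ are bounded and $\mu\le1/(u\sqrt n)$. Then (10) can be met once $n\gtrsim s+\ln p$. The graph is recovered, with edge threshold zero, if all edge strengths exceed a constant times
$$
\sqrt{\ln p/n}+s/n .
$$
The corresponding requirements in [1, Theorem 1] are $n\gtrsim s^2\ln p$ and strength $s\sqrt{\ln p/n}$, under that paper's irrepresentability condition. Our sample size is also below the $s\ln p$ needed for the error bound of [8]. $\Box$

**Remark 2: Convergence rate.** Since $\nu^2\le mu\|\Delta^*\|_F^2$, the first term of $\lambda_0$ dominates if $n\gtrsim u\|\Delta^*\|_F^2+m\ln p$ and $\mu\le1/(u\sqrt n)$. Theorem 3(i) then gives
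$$
\|\hat\Delta-\Delta^*\|_F\lesssim\sqrt{s(m^2+\ln p)/n}
$$
whenever the right side is small. For $m=1$ and bounded $\|\Delta^*\|_F$, this is the rate of [8].

One may also keep the individual penalty at its customary size $\mu\asymp\sqrt{\ln p/n}$. For fixed $m$, the bound then becomes $s^{3/2}\sqrt{\ln p/n}$, which is still the rate of [1, Theorem 2]. $\Box$

**Remark 3: Dense models satisfying irrepresentability.** If $\|\Omega_g^*-I\|\le1/(30\sqrt m\varrho)$ for both groups, then $\kappa\le8/3$ and $\alpha\ge2/3$; see Appendix B. For bounded $m$ and degree, this is a spectral neighborhood whose radius does not shrink with $s$ or $p$. It contains pairs of completely dense precision matrices. $\Box$

## V. Analytical Examples

We give one example in which the likelihood has an unbounded advantage, and one that shows its limitation. In both, $n_x=n_y=n\to\infty$, and the other parameters may depend on $n$.

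### A. One Strong Edge and One Moderate Edge

Let $m=1$, $p\ge8$ and $\Sigma_x^*=I$. Let $\Sigma_y^*$ have unit diagonal, correlation $1-\epsilon$ between nodes 1 and 2, correlation $1/4$ between nodes 3 and 4, and no other correlations. Here $0<\epsilon\le1/2$, and $S=\{1,2\}^2\cup\{3,4\}^2$.

**Theorem 4.** Suppose $\ln p/n\to0$.

(i) If $\lambda=1/100$ and $\mu\to0$, the fused estimator has support $S$ with probability tending to one, however fast $\epsilon$ decreases.

(ii) If $n\epsilon\to0$, then with probability tending to one there is no $\lambda>0$ for which (1) plus $\lambda|\Delta|_1$ has a minimizer with support $S$. $\bullet$

The reason is that $h$ is bounded. A strong edge therefore adds only limited noise to the other coordinates of the likelihood gradient. In the gradient of (1), this noise grows with the fitted edge.

### B. Many Changed Nodes

Let $U$ consist of $s\le p$ nodes and put $\Pi=J_UJ_U^\top$. Take $\Sigma_x^*=I+\Pi/2$ and $\Sigma_y^*=I-\Pi/2$. Then $\Delta^*=\frac43\Pi$, $\varrho=1$, $\nu=\frac43ms$ and $|\Delta^*|_1=\frac43s\sqrt m$.

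**Theorem 5.** Suppose $\mu=0$, $m+\ln p\le n$ and $(ms)^3/n\to\infty$. There is an absolute constant $c>0$ such that, with probability tending to one, for all $\lambda>0$ and all minimizers,
$$
|\hat\Delta-\Delta^*|_1\ge c\,s\sqrt m\,\min\{1,\ ms/n\}. \qquad\bullet
$$

Thus the contribution $s\sqrt m\,\nu/n$ to Theorem 3(ii) is sharp in $s$, $m$ and $n$. It is a bias of Neyman–Scott type [21], caused by fitting the shared model on the changed nodes. In particular, at $\mu=0$ a vanishing relative error requires $n\gg ms$ in this example.

## VI. Conclusions

The fused graphical lasso learns a sparse differential graph without sparsity of either underlying graph. Its fitted difference minimizes an explicit convex loss, and the cost of the dense shared model is a bias governed by $\|\Delta^*\|_*/n$. We treated two equally weighted groups. Theorem 5 is a lower bound for this estimator only, and we do not claim that $s+\ln p$ is the optimal sample size among all methods.

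## Appendix A: Technical Lemma and Proof of Theorem 1

**Lemma 1.** (a) If $Q\pm R\succ0$ and $\Delta=(Q-R)^{-1}-(Q+R)^{-1}$, then $\Phi(Q,\Delta)=R$. In particular, $\Phi(P,\Delta^*)=D$.

(b) Let $\varphi(V)=-\ln\det(I-V^2)$. For symmetric $A$,
$$
\mathrm{tr}\,\psi(A)=\max_{\|V\|<1}\{\langle V,A\rangle-\varphi(V)\},
$$
and the maximum is attained at $V=h(A)$. $\bullet$

*Proof.* The function $h$ is the inverse of $v\mapsto2v/(1-v^2)$ on $(-1,1)$. For (a), put $V=Q^{-1/2}RQ^{-1/2}$ and note that $Q^{1/2}\Delta Q^{1/2}=2V(I-V^2)^{-1}$.

For (b), $\varphi(V)=-\ln\det(I-V)-\ln\det(I+V)$ is convex, with gradient $2V(I-V^2)^{-1}$. The maximizer is therefore $h(A)$. The value follows from $th(t)=\sqrt{1+t^2}-1$ and $1-h(t)^2=2/(1+\sqrt{1+t^2})$. $\Box$

*Proof of Theorem 1.* (i) Put $A=\hat P^{1/2}\Delta\hat P^{1/2}$ and $\Theta=\frac12\hat P^{1/2}(\Omega_x+\Omega_y)\hat P^{1/2}$. Then
$$
\ell=2\,\mathrm{tr}\,\Theta-\ln\det(\Theta-A/2)-\ln\det(\Theta+A/2)-\langle\hat D,\Delta\rangle+2\ln\det\hat P .
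$$
This is convex in $\Theta$. The feasible matrix $\Theta=(I+\sqrt{I+A^2})/2$ satisfies $\Theta^2-A^2/4=\Theta$, and hence the stationarity equation
$$
(\Theta-A/2)^{-1}+(\Theta+A/2)^{-1}=2I.
$$
Substitution gives (i).

(ii) The optimality conditions for (2) are
$$
\hat\Omega_x^{-1}=\hat\Sigma_x+\mu Z_x-\lambda Z,\qquad
\hat\Omega_y^{-1}=\hat\Sigma_y+\mu Z_y+\lambda Z, \tag{11}
$$
where $Z_x,Z_y,Z$ are subgradients of $|\cdot|_1$ at $\hat\Omega_x,\hat\Omega_y,\hat\Delta$. Each has $|\cdot|_\infty$-norm at most one. Set
$$
\tilde P=\hat P+\tfrac\mu2(Z_x+Z_y),\qquad \tilde D=\hat D+\tfrac\mu2(Z_x-Z_y).
$$
Then $\tilde P=(\hat\Omega_x^{-1}+\hat\Omega_y^{-1})/2\succ0$, so (5) holds. Lemma 1(a) gives $\Phi(\tilde P,\hat\Delta)=\tilde D-\lambda Z$, which is the optimality condition for (4).

(iii) Take inner products of the equations (11) with $\hat\Omega_x$ and $\hat\Omega_y$ respectively, and add. Dropping nonnegative terms gives $\lambda|\hat\Delta|_1\le2mp$. The optimality condition passes to limit points, because $\Phi$ is continuous and the subdifferential has a closed graph. Finally, $\hat\Omega_g^{-1}\preceq2\tilde P\to2\hat P$, which proves the divergence when $\hat P$ is singular. $\Box$

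## Appendix B: Technical Lemmas and Proof of Theorem 2

By Theorem 1, it suffices to study (4) for an arbitrary pair $(\tilde P,\tilde D)$ satisfying (5). Our bounds hold simultaneously for all such pairs, so their dependence on the data causes no difficulty.

Let $w$ have density $\frac2\pi\sqrt{1-w^2}$ on $[-1,1]$, and let $\mathrm i=\sqrt{-1}$. The Stieltjes transform of this semicircle law gives
$$
\mathbb E_w\frac1{1+\mathrm iwt}=\frac2{1+\sqrt{1+t^2}},\qquad t\in\mathbb R .
$$
For $Q\succeq0$, define the complex symmetric matrix
$$
T(Q,\Delta)=Q^{1/2}\big(I+\mathrm iwQ^{1/2}\Delta Q^{1/2}\big)^{-1}Q^{1/2}=(I+\mathrm iwQ\Delta)^{-1}Q .
$$
The middle factor in the first expression has norm at most one. Hence
$$
\|T(Q,\Delta)\|\le\|Q\|,\qquad \Phi(Q,\Delta)=\mathbb E_w\frac{Q-T(Q,\Delta)}{2\mathrm iw}. \tag{12}
$$
Write $T_0=T(P,\Delta^*)$ and
$$
L=(I+\mathrm iwP\Delta^*)^{-1}=I-\mathrm iwT_0\Delta^*.
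$$
Both have norm at most $C$. Transposes below are taken without conjugation.

**Lemma 2.** (a) If $\Delta$ is supported on $W\times W$, then
$$
T(Q,\Delta)[W]=T(Q[W],\Delta[W]), \tag{13}
$$
and the same holds for $\Phi$.

(b) For symmetric $H$,
$$
T(Q,\Delta)-T(Q,\Delta+H)=\mathrm iw\,T(Q,\Delta)\,H\,T(Q,\Delta+H), \tag{14}
$$
$$
\Phi(Q,\Delta+H)-\Phi(Q,\Delta)=\tfrac12\mathbb E_w\big[T(Q,\Delta)\,H\,T(Q,\Delta+H)\big]. \tag{15}
$$
Moreover, $\Gamma(H)=\frac12\mathbb E_w[T_0HT_0]$.

(c) If $Q=P+E\succeq0$, then
$$
T(Q,\Delta^*)-T_0=LE\big(I-\mathrm iw\Delta^*T(Q,\Delta^*)\big), \tag{16}
$$
$$
\Phi(Q,\Delta^*)-D=\Lambda(E)+\tfrac12\mathbb E_w[LEMEL^\top], \tag{17}
$$
where
$$
M=\Delta^*-\mathrm iw\Delta^*T(Q,\Delta^*)\Delta^*,\qquad
\Lambda(E)=\tfrac12\mathbb E_w[T_0\Delta^*E+LE\Delta^*T_0].\quad\bullet
$$

*Proof.* The matrix $T$ is the unique solution of $T=Q-\mathrm iwQ\Delta T$. Restricting this equation to $W$ proves (a).

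Equation (14) is the resolvent identity, and (15) follows from (12). Differentiating Lemma 1(a) in $R$ at $(P,D)$ shows that the derivative of $\Phi(P,\cdot)$ at $\Delta^*$ is $\Gamma$. Comparison with (15) completes (b).

For (c), use $T(Q,\Delta^*)=Q(I+\mathrm iw\Delta^*Q)^{-1}$ to obtain
$$
\begin{aligned}
T(Q,\Delta^*)-T_0&=L\big[(I+\mathrm iwP\Delta^*)Q-P(I+\mathrm iw\Delta^*Q)\big](I+\mathrm iw\Delta^*Q)^{-1}\\
&=LE(I+\mathrm iw\Delta^*Q)^{-1}.
\end{aligned}
$$
This is (16). Since $M=(I+\mathrm iw\Delta^*Q)^{-1}\Delta^*$, we also have
$$
(I+\mathrm iw\Delta^*Q)^{-1}=L^\top-\mathrm iwMEL^\top .
$$
Insert these identities in (12), and use $E-LEL^\top=\mathrm iw(T_0\Delta^*E+LE\Delta^*T_0)$. This gives (17). $\Box$

The linear map $\Lambda$ is deterministic, is real by symmetry of $w$, and satisfies $\|\Lambda(E)\|_F\le C\|E\|_F$.

We use two standard Gaussian inequalities, valid when $\|\Sigma_g^*\|\le K$ and $t\ge1$. For a fixed real matrix $A$, the Hanson–Wright inequality [22] gives, with probability at least $1-2e^{-t}$,
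$$
|\langle A,\hat\Sigma_g-\Sigma_g^*\rangle|\le C\|A\|_F\big(\sqrt{t/n}+t/n\big). \tag{18}
$$
For a fixed real matrix $A$ with $\|A\|\le C$, the sample covariance bound of [23] gives, with probability at least $1-e^{-t}$,
$$
\|A^\top(\hat\Sigma_g-\Sigma_g^*)A\|\le C\big(\sqrt{a/n}+a/n\big),\qquad a=\|A\|_F^2+t . \tag{19}
$$

Put $\hat E=\hat P-P$, $F=P^{-1}J_U$, $U_{k\ell}=U\cup\{k,\ell\}$ and $B=((\Delta^*)^2)^{1/4}$. The matrix $B$ is supported on $U\times U$, with $\|B\|^2\le K$ and $\|B\|_F^2=\nu$.

**Lemma 3.** Suppose $\lambda_0,\delta_0\le1$. With probability at least $1-p^{-\tau}$, the following hold for all $k,\ell$:

(a) $|\Lambda(\hat E)|_\infty+|\hat D-D|_\infty\le C\sqrt{(m^2+\ln p)/n}$;

(b) $\|B\hat EB\|+\|J_k^\top\hat EB\|\le C\sqrt{(\nu+m+\ln p)/n}$;

(c) $\|\hat E[U_{k\ell}]\|+\|F^\top\hat EF\|+\|J_k^\top\hat EF\|\le C\sqrt{(mu+\ln p)/n}$;

(d) if $s\lambda_0^2\le1$, then $\max_{|W|\le4s}\|\hat E[W]\|\le C\sqrt{s(m+\ln p)/n}$. $\bullet$

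*Proof.* Fix $V\in\mathbb R^{m\times m}$ with $\|V\|_F=1$. Then $\langle V,\Lambda(\hat E)^{(k\ell)}\rangle=\langle A,\hat E\rangle$ for a deterministic $A$ with $\|A\|_F\le C$. Apply (18) to each group with $t=C(m^2+\ln p)$. Take a union bound over $k,\ell$ and over a $1/2$-net of at most $5^{m^2}$ matrices $V$. The same argument applies to $\hat D-D$, which proves (a).

For (b) and (c), apply (19) with $t=C\ln p$ and $A=[B,J_k]$, $J_{U_{k\ell}}$ and $[F,J_k]$. For (d), use $A=J_W$ and $t=Cs\ln p$; there are at most $(p+1)^{4s}$ sets $W$. In each case the hypotheses give $a\le Cn$, and a union bound finishes the proof. $\Box$

For the rest of this appendix and in Appendix C, we work on this event. Write $E=\tilde P-P=\hat E+E'$. By (5) and Lemma 3(c),
$$
\|E'[W]\|_F\le|W|\mu,\qquad \|E[U_{k\ell}]\|\le C\delta_0 . \tag{20}
$$

**Lemma 4.** The gradient $G=\Phi(\tilde P,\Delta^*)-\tilde D$ satisfies $|G|_\infty\le C\lambda_0$. $\bullet$

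*Proof.* We bound the terms of (17). The $k$th block rows of $L$ and $T_0\Delta^*$ are supported on $U\cup\{k\}$. Hence (20) gives $|\Lambda(E')|_\infty\le Cu\mu$. Lemma 3(a) and (5) control $\Lambda(\hat E)$ and $\tilde D-D$.

For the quadratic term, write $\Delta^*=BOB$ with $O=\mathrm{sign}(\Delta^*)$. Then $M=BNB$, where
$$
N=O-\mathrm iw\,OB\,T(\tilde P,\Delta^*)\,BO,\qquad \|N\|\le1+\|B\tilde PB\|\le C .
$$
The $(k,\ell)$ block of $LEMEL^\top$ is $(X_k+X_k')N(X_\ell+X_\ell')^\top$, where $X_k'=J_k^\top LE'B$ and
$$
X_k=J_k^\top L\hat EB=J_k^\top\hat EB-\mathrm iw\,J_k^\top T_0BO\,(B\hat EB).
$$
Uniformly in $w$, Lemma 3(b) and (20) give
$$
\|X_k\|\le C\sqrt{(\nu+m+\ln p)/n}\le C,\qquad \|X_k'\|_F\le Cu\mu\le C .
$$
The block therefore has Frobenius norm at most
$$
C\sqrt m\,(\nu+m+\ln p)/n+Cu\mu.
$$
Since $m\le n$, we have $m^{3/2}/n\le m/\sqrt n$, so this is at most $C\lambda_0$. $\Box$

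**Lemma 5.** For $H\in\mathbb S_S$, the remainder
$$
r(H)=\Phi(\tilde P,\Delta^*+H)-\Phi(\tilde P,\Delta^*)-\Gamma(H)
$$
satisfies $|r(H)|_\infty\le C\sqrt m\,\|H\|(\delta_0+\|H\|)$. $\bullet$

*Proof.* By (13), the $(k,\ell)$ block can be computed after restricting all matrices to $U_{k\ell}$. On that set $\|\tilde P\|\le C$. Equations (16), (20) and (14) then give
$$
\|T(\tilde P,\Delta^*)-T_0\|\le C\delta_0,\qquad
\|T(\tilde P,\Delta^*+H)-T_0\|\le C(\delta_0+\|H\|).
$$
By Lemma 2(b), the block has spectral norm at most $C\|H\|(\delta_0+\|H\|)$. Passing to its Frobenius norm costs a factor $\sqrt m$. $\Box$

*Proof of Theorem 2.* The eigenvalues of $\Gamma$ are at most $K^2/2$, so $\kappa\ge2/K^2$. Thus (10) makes $\lambda_0$ and $\delta_0$ as small as needed. In particular, the preceding lemmas apply and $\tilde P[U]\succ0$.

Let $\mathcal K=\{H\in\mathbb S_S:|H|_\infty\le2\kappa\lambda\}$. Lemmas 4 and 5, together with (7) and (10), give
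$$
|G+r(H)|_\infty\le\alpha\lambda/4\qquad(H\in\mathcal K). \tag{21}
$$
Consider the set-valued map
$$
H\mapsto\Big\{-\Gamma_S^{-1}\big((G+r(H)+\lambda Z)_S\big):\ Z\in\partial|\cdot|_1(\Delta^*+H)\Big\}.
$$
It has a closed graph and nonempty convex values. By (9) and (21), it maps $\mathcal K$ into itself. Kakutani's theorem therefore gives a fixed point $H$.

The matrix $\check\Delta=\Delta^*+H$ satisfies the optimality conditions of (4) on $S$. Off $S$, the gradient $G+r(H)+\Gamma(H)$ has $|\cdot|_\infty$-norm at most
$$
\alpha\lambda/4+(1-\alpha)(1+\alpha/4)\lambda<\lambda .
$$
Hence $\check\Delta$ minimizes (4).

To prove uniqueness, write the gradient at $\check\Delta$ as $-\lambda\check Z$. By convexity, the objective at any $\Delta$ exceeds its minimum by at least $\lambda(|\Delta|_1-\langle\check Z,\Delta\rangle)$. Since $|\check Z_{S^c}|_\infty<1$, every minimizer lies in $\mathbb S_S$. The loss is strictly convex there, because $\psi''>0$ and $\tilde P[U]\succ0$. Thus $\hat\Delta=\check\Delta$. This proves (i) and (ii), and (iii) follows from them. $\Box$

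*Proof of Remark 3.* Put $\theta=1/(30\sqrt m\varrho)$. Then $\|P^{-1}-I\|\le\theta$ and $\|\Delta^*\|\le2\theta$. Since $T_0=(P^{-1}+\mathrm iw\Delta^*)^{-1}$, Lemma 2(b) and (7) give, for $H\in\mathbb S_S$,
$$
|2\Gamma(H)-H|_\infty\le\sqrt m\,\varrho\big((1-3\theta)^{-2}-1\big)|H|_\infty\le\tfrac14|H|_\infty .
$$
Thus $|\Gamma_S(H)|_\infty\ge\frac38|H|_\infty$ and $|(\Gamma(H))_{S^c}|_\infty\le\frac18|H|_\infty$. Both claims follow. $\Box$

## Appendix C: Technical Lemma and Proof of Theorem 3

For symmetric $A,\Xi$, put
$$
\mathcal B(A,\Xi)=\mathrm{tr}\,\psi(A+\Xi)-\mathrm{tr}\,\psi(A)-\langle h(A),\Xi\rangle\ge0 .
$$

**Lemma 6.** Let $\|A\|\le b$ and $\gamma=(1-h(b))/2$. Every symmetric $Y$ with $\|Y\|\le\gamma$ satisfies
$$
\mathcal B(A,\Xi)\ge\langle Y,\Xi\rangle-\gamma^{-2}\|Y\|_F^2 . \tag{22}
$$
Consequently,
$$
\mathcal B(A,\Xi)\ge\tfrac{\gamma^2}4\min\{\|\Xi\|_F^2,\|\Xi\|_F\}.\quad\bullet \tag{23}
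$$

*Proof.* Let $V=h(A)$. Matrices on the segment from $V$ to $V+Y$ have norm at most $1-\gamma$. The Hessian of $\varphi$ is at most $2\gamma^{-2}$ there, so
$$
\varphi(V+Y)\le\varphi(V)+\langle A,Y\rangle+\gamma^{-2}\|Y\|_F^2 .
$$
Use $V+Y$ as a trial point in Lemma 1(b) for $A+\Xi$, and subtract the equality for $A$. This gives (22). The choice $Y=\gamma^2\Xi/(2\max\{1,\|\Xi\|_F\})$ gives (23). $\Box$

*Proof of Theorem 3.* Either set of hypotheses implies $\lambda_0,\delta_0\le1$. Put
$$
H=\hat\Delta-\Delta^*,\qquad A=\tilde P^{1/2}\Delta^*\tilde P^{1/2},\qquad \Xi=\tilde P^{1/2}H\tilde P^{1/2}.
$$
Then $\|A\|\le K\|\tilde P[U]\|\le C$, so Lemma 6 applies with $\gamma\ge c$. Lemma 4 gives $|G|_\infty\le\lambda/2$. Comparing the values of (4) at $\hat\Delta$ and $\Delta^*$ yields
$$
\mathcal B(A,\Xi)\le\tfrac32\lambda|H_S|_1-\tfrac12\lambda|H_{S^c}|_1 . \tag{24}
$$
In particular, $|H|_1\le4|H_S|_1\le4\sqrt s\,\|H\|_F$.

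(i) Since $s\le\sqrt s\,u$, Lemma 3(d) and (20) give $\|E[W]\|\le C\sqrt s\,\lambda_0$ whenever $|W|\le4s$. Sort the blocks of $H$ by decreasing Frobenius norm and split them into consecutive groups of $s$ blocks, so that $H=\sum_jH_j$. Then
$$
\sum_j\|H_j\|_F\le\|H\|_F+|H|_1/\sqrt s\le5\|H\|_F .
$$
Any two groups together involve at most $4s$ nodes. Hence
$$
|\langle H_j,\tilde PH_{j'}\tilde P-PH_{j'}P\rangle|\le C\sqrt s\,\lambda_0\|H_j\|_F\|H_{j'}\|_F .
$$
Summing over $j,j'$ gives
$$
\|\Xi\|_F^2=\langle H,\tilde PH\tilde P\rangle\ge(K^{-2}-C\sqrt s\,\lambda_0)\|H\|_F^2\ge\|H\|_F^2/(2K^2).
$$
By (23) and (24),
$$
\min\{\|H\|_F^2,\|H\|_F\}\le C\sqrt s\,\lambda\|H\|_F.
$$
Once $C\sqrt s\,\lambda<1$, this forces $\|H\|_F\le C\sqrt s\,\lambda$.

(ii) Here $\tilde P=\hat P$. Obtain $Z$ from $H_S$ by scaling each nonzero block to unit Frobenius norm. Then $\langle Z,H\rangle=|H_S|_1$, $\|Z\|\le\varrho$ and $\|Z\|_F^2\le s$. Take
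$$
Y=4\lambda\,\hat P^{1/2}F\,Z[U]\,F^\top\hat P^{1/2}.
$$
Lemma 3(c) gives $\|F^\top\hat PF\|\le C$. Hence $\|Y\|\le C\lambda\varrho\le\gamma$ and $\|Y\|_F^2\le Cs\lambda^2$.

Since $\hat PF=J_U+\hat EF$, the same lemma gives
$$
\big|\hat PF\,Z[U]\,F^\top\hat P-Z\big|_\infty\le C\sqrt m\,\varrho\,\delta_0\le\tfrac18 .
$$
Therefore
$$
\langle Y,\Xi\rangle\ge4\lambda\big(|H_S|_1-|H|_1/8\big)\ge2\lambda|H_S|_1.
$$
By (22) and (24), $2\lambda|H_S|_1-Cs\lambda^2\le\frac32\lambda|H_S|_1$. Thus $|H|_1\le4|H_S|_1\le Cs\lambda$. $\Box$

## Appendix D: Proofs of Theorems 4 and 5

*Proof of Theorem 4(i).* By passing to subsequences, we may assume that $\epsilon$ converges in $[0,1/2]$. Evaluate $\Sigma_y^*$, $P$ and $D$ at this limit. By (18) and (5), $|\tilde P-P|_\infty+|\tilde D-D|_\infty\to0$ in probability.

Let $Z$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on each of $\{1,2\}^2$ and $\{3,4\}^2$, and zero elsewhere. Both $I-\lambda Z$ and $\Sigma_y^*+\lambda Z$ are positive definite, even at $\epsilon=0$. Put
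$$
\Delta^\circ=(\Sigma_y^*+\lambda Z)^{-1}-(I-\lambda Z)^{-1}.
$$
On a block with correlation $\rho$, its eigenvalues along $(1,1)^\top$ and $(1,-1)^\top$ are
$$
-\frac\rho{1+\rho}\qquad\text{and}\qquad\frac1{1.02-\rho}-\frac1{0.98}.
$$
The second exceeds the modulus of the first for $\rho=1/4$ and for $1/2\le\rho\le1$. Thus $\Delta^\circ$ has entrywise sign pattern $Z$. Lemma 1(a) gives $\Phi(P,\Delta^\circ)-D=-\lambda Z$. Since $P\succeq I/2$, $\Delta^\circ$ is the unique minimizer of the limiting objective, and the gradient there vanishes off $S$.

The restriction of (4) to $\mathbb S_S$ is a convex function of six variables. It depends continuously on $\tilde P[U]$ and $\tilde D[U]$, where $U=\{1,2,3,4\}$. With probability tending to one it therefore has a minimizer $\check\Delta$, and $\check\Delta\to\Delta^\circ$ in probability.

By (13), each gradient entry at $\check\Delta$ is a continuous function of $\check\Delta$ and of submatrices of $\tilde P,\tilde D$ of order at most six. Up to relabeling, there are only finitely many limiting configurations. The gradient thus tends to zero uniformly off $S$. The uniqueness argument in the proof of Theorem 2 now shows that $\hat\Delta=\check\Delta$, with support $S$, with probability tending to one. $\Box$

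*Proof of Theorem 4(ii).* Suppose that, for some $\lambda$, a penalized D-trace minimizer $\Delta$ has support $S$. The stochastic bounds below are uniform over all such $(\lambda,\Delta)$. Optimality gives
$$
|G|_\infty\le\lambda,\qquad\text{where now }\ G=\hat\Sigma_x\Delta\hat\Sigma_y-\hat\Sigma_x+\hat\Sigma_y .
$$
The quadratic part of (1) is almost surely positive definite on matrices supported on $U\times U$, once $n\ge4$. Comparison with the zero matrix therefore gives
$$
\lambda\le|(\hat\Sigma_x-\hat\Sigma_y)_S|_\infty\le1+o_P(1).
$$

Put $W=\{5,6,7,8\}$, $R=(\Sigma_y^*[U])^{1/2}$ and $X=\Delta[U]R$. Then
$$
J_U^\top GJ_W=\hat\Sigma_x[U]\,X\,\big(R^{-1}J_U^\top\hat\Sigma_yJ_W\big)+o_P(1).
$$
The law of $\sqrt n\,R^{-1}J_U^\top\hat\Sigma_yJ_W$ does not depend on $\epsilon$. It converges to that of a $4\times4$ standard Gaussian matrix, so the inverse of this matrix is $O_P(1)$. As the left side is $O_P(1)$, we obtain $\|X\|=O_P(\sqrt n)$.

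Write $\hat\Sigma_x[U]=I+E_x$ and $\hat\Sigma_y[U]=R(I+E_y)R$, where $E_x,E_y=O_P(n^{-1/2})$. Then
$$
G[U]=(I+E_x)X(I+E_y)R-I+R^2+o_P(1). \tag{25}
$$
For $z=(1,-1,0,0)^\top$ we have $\|Rz\|^2=2\epsilon$. Hence $z^\top G[U]z=-2+O_P(\sqrt{n\epsilon})+o_P(1)$. Since $|z^\top G[U]z|\le4\lambda$, it follows that $\lambda\ge\frac12-o_P(1)$.

Now hold the $\{1,2\}^2$ block of $\Delta$ fixed. The $\{3,4\}^2$ block solves a strictly convex lasso problem. Its gradient at zero is obtained from (25) by deleting the second diagonal block of $X$. Both $X$ and $R$ are block diagonal, so the first block of $X$ enters only after multiplication by both $E_x$ and $E_y$. Its contribution is $O_P(n^{-1/2})$.

All entries of this gradient are therefore at most $\frac14+o_P(1)$ in modulus. With probability tending to one they are smaller than $\lambda$, and the $\{3,4\}^2$ block must vanish. This contradicts the assumed support. $\Box$

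*Proof of Theorem 5.* Put $\chi(t)=th(t)=\sqrt{1+t^2}-1$ and
$$
f(\Delta)=\langle\Phi(\hat P,\Delta)-\hat D,\Delta\rangle=\mathrm{tr}\,\chi(\hat P^{1/2}\Delta\hat P^{1/2})-\langle\hat D,\Delta\rangle .
$$
Optimality gives $f(\hat\Delta)=-\lambda|\hat\Delta|_1\le0$ for every $\lambda$.

Since $|\chi'|\le1$ and $-\hat P\preceq\hat D\preceq\hat P$, each block of $\nabla f$ has spectral norm at most $2\max_k\|\hat P^{(kk)}\|$. By (19) with $t=2n$, this is at most $C$ with probability tending to one. On that event, for all $\lambda$,
$$
f(\Delta^*)\le C\sqrt m\,|\hat\Delta-\Delta^*|_1 . \tag{26}
$$

Let $q=ms$, and let $e_1,\dots,e_q$ be the eigenvalues of $\hat E[U]=\hat P[U]-I$. Since $\chi''>0$,
$$
\chi\big(\tfrac43(1+e)\big)\ge\tfrac23+\tfrac{16}{15}e+c\min\{e^2,|e|\}.
$$
Also $\langle D,\Delta^*\rangle=2q/3$, and the traces of $\hat E[U]$ and $(\hat D-D)[U]$ are centered with variance $O(q/n)$. Hence
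$$
f(\Delta^*)\ge c\sum_j\min\{e_j^2,|e_j|\}-O_P\big(\sqrt{q/n}\big). \tag{27}
$$

If $q\ge4n$, then at least $q/2$ of the $e_j$ equal $-1$, because $\hat P$ has rank at most $2n$. The sum in (27) is then at least $q/2$.

If $q<4n$, then (19) gives $\max_j|e_j|\le C$ with probability tending to one. The sum is then at least $c\|\hat E[U]\|_F^2$. Each off-diagonal entry of $\hat E[U]$ has second moment $5/(8n)$ and fourth moment $O(n^{-2})$. Entries with disjoint index pairs are independent. The sum of their squares thus has mean $5q(q-1)/(8n)$ and variance $O(q^3/n^2)$. Since $q\to\infty$, Chebyshev's inequality gives $\|\hat E[U]\|_F^2\ge cq^2/n$ with probability tending to one.

In both cases the first term of (27) is at least $cq\min\{1,q/n\}$. It dominates the second because $q^3/n\to\infty$. Combining this with (26) proves the theorem. $\Box$

## References

[1] J. K. Tugnait, "Learning high-dimensional differential graphs from multi-attribute data," arXiv:2312.03761, 2023.

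[2] P. Danaher, P. Wang and D. M. Witten, "The joint graphical lasso for inverse covariance estimation across multiple classes," *J. R. Stat. Soc. B*, vol. 76, 2014.

[3] M. Kolar, H. Liu and E. P. Xing, "Graph estimation from multi-attribute data," *J. Mach. Learn. Res.*, vol. 15, 2014.

[4] S. D. Zhao, T. T. Cai and H. Li, "Direct estimation of differential networks," *Biometrika*, vol. 101, 2014.

[5] H. Yuan, R. Xi, C. Chen and M. Deng, "Differential network analysis via lasso penalized D-trace loss," *Biometrika*, vol. 104, 2017.

[6] B. Jiang, X. Wang and C. Leng, "A direct approach for sparse quadratic discriminant analysis," *J. Mach. Learn. Res.*, vol. 19, 2018.

[7] J. K. Tugnait, "Learning multi-attribute differential graphs with non-convex penalties," arXiv:2505.09748, 2025.

[8] T. T. Cai and L. Zhang, "A convex optimization approach to high-dimensional sparse quadratic discriminant analysis," *Ann. Statist.*, vol. 49, 2021.

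[9] B. Zhao, C. Ma and M. Kolar, "Trans-Glasso: A transfer learning approach to precision matrix estimation," arXiv:2411.15624, 2024.

[10] A. Plaksienko, M. Thoresen and V. Djordjilović, "Methods for differential network estimation: an empirical comparison," arXiv:2412.17922.

[11] T. Saegusa and A. Shojaie, "Joint estimation of precision matrices in heterogeneous populations," *Electron. J. Stat.*, vol. 10, 2016.

[12] Q. Zhang, Z. Bai, L. Li and H. Yang, "Application of fused graphical lasso to statistical inference for multiple sparse precision matrices," arXiv:2303.01326, 2023.

[13] S. Liu, J. A. Quinn, M. U. Gutmann, T. Suzuki and M. Sugiyama, "Direct learning of sparse changes in Markov networks by density ratio estimation," *Neural Comput.*, vol. 26, 2014.

[14] B. Zhang and Y. Wang, "Learning structural changes of Gaussian graphical models in controlled experiments," in *Proc. UAI*, 2010.

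[15] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Stat.*, vol. 5, 2011.

[16] S. N. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu, "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers," *Statist. Sci.*, vol. 27, 2012.

[17] E. J. Candès, J. K. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[18] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] V. Djordjilović and M. Chiogna, "Searching for a source of difference in graphical models," *J. Multivariate Anal.*, vol. 190, 2022.

[20] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

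[21] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[22] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[23] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, vol. 23, 2017.
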